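\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Gbd}{\mathcal G_{\mathrm{bd}}}
\newcommand{\Spt}{S^{\mathrm{pt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{TANSTAAFE at a Discount\footnote{Short proofs of the theorems in Whitmeyer's ``There Ain't No Such Thing as a Free Equilibrium.''}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitmeyer shows that a solution rule that is nonempty on all bounded games with finitely many players, and minimally coherent on zero-sum ones, can disregard strictly dominated actions one at a time but not all together. I derive the negative half from one payoff identity and the positive half from one explicit, nonlinear formula. Nash's theorem and compactness enter only to recover his version of the positive half with finitely additive probabilities.
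\end{abstract}

\section{Dominance and its Price}

Strictly dominated actions should not matter in equilibrium. In an infinite game, this maxim has two readings: each dominated action is irrelevant (point-nullity), or the set of them is (set-nullity).

\citet{W} separates the two. Consider solution rules that are nonempty on every bounded game with finitely many players and that respect a weak equilibrium condition in two-player zero-sum games. None has set-nullity, but some have point-nullity. His counterexample attaches a ladder of dominated actions to matching pennies. His existence proof takes weak-* limits of Nash equilibria of finite games. Does the separation need all of this?

It does not. The ladder alone defeats set-nullity, in four sentences that apply whether it is attached to matching pennies, to another bounded zero-sum game, or to nothing. For point-nullity, it suffices to evaluate a payoff by its worst case after discarding finitely many dominated actions. This takes no fixed point, no compactness, and no axiom of choice.

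I also reprove Whitmeyer's claims about his particular, finitely additive rule. There, a single inequality replaces his construction of an equilibrium concentrated on dominated actions, and shows that every solution his rule assigns to the counterexample is so concentrated.

\section{Setup \& Definitions}

The framework is that of \citet{W}. A \textit{game} is \(\Gamma=(I,(A_i)_{i\in I},(u_i)_{i\in I})\), with action profiles \(a=(a_i,a_{-i})\in A\coloneqq\prod_iA_i\).

\begin{assumption}
There are finitely many players (at least one), each with a nonempty action set \(A_i\) and a bounded payoff \(u_i\colon A\to\mathbb R\).
\end{assumption}

Write \(\Gbd\) for the class of all such games. An action \(a_i\) is \textit{(strictly) dominated} if some finitely supported lottery on \(A_i\) gives player \(i\) a strictly higher expected payoff than \(a_i\) against every \(a_{-i}\). The dominated actions form the set \(D_i\subseteq A_i\).

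\begin{definition}
An \textit{evaluation} on \(X\) is any map \(\Lambda\colon\ell^\infty(X)\to\mathbb R\), where \(\ell^\infty(X)\) consists of the bounded real functions on \(X\). A set \(B\subseteq X\) is \textit{\(\Lambda\)-null} if \(\Lambda(f)=\Lambda(g)\) whenever \(f\) and \(g\) agree outside \(B\).
\end{definition}

I identify a real number with the corresponding constant function.

\begin{definition}
A \textit{solution correspondence} \(S\) on \(\mathcal G\subseteq\Gbd\) gives each \(\Gamma\in\mathcal G\) a set \(S(\Gamma)\) of \textit{solutions}: tuples \((\Lambda_i)_{i\in I}\), with \(\Lambda_i\) an evaluation on \(A_i\). It
\begin{itemize}
\item is \textit{universally nonempty} if every game in \(\mathcal G\) has a solution;
\item has \textit{point-nullity} if, in every solution, \(\{d\}\) is \(\Lambda_i\)-null for all \(i\) and all \(d\in D_i\);
\item has \textit{set-nullity} if, in every solution, \(D_i\) is \(\Lambda_i\)-null for all \(i\); and
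\item has the \textit{equilibrium property} if every solution of every two-player game in \(\mathcal G\) with \(u_2=-u_1\) satisfies
\begin{align}
\Lambda_i(c)&>0 &&\text{for all }i\text{ and all }c>0,\tag{P}\label{P}\\
\Lambda_2(u_1(a_1,\cdot))+\Lambda_1(u_2(\cdot,a_2))&\leq0 &&\text{for all }(a_1,a_2)\in A.\tag{Z}\label{Z}
\end{align}
\end{itemize}
\end{definition}

To interpret \eqref{Z}, think of \(\Lambda_i\) as expectation under player \(i\)'s equilibrium strategy. Each term is then a deviation payoff, so is at most the deviator's equilibrium payoff, and the equilibrium payoffs sum to zero.

\section{Set-Nullity Falls Off the Ladder}

Let \(C\) be any set, possibly empty, disjoint from \(\N=\{1,2,\dots\}\). Define \(r\) on \(C\cup\N\) by \(r\coloneqq0\) on \(C\) and \(r(n)\coloneqq n/(2(n+1))\), which increases strictly from \(r(1)=1/4\) toward \(1/2\).

A \textit{ladder game} is a bounded two-player zero-sum game with \(A_1=A_2=C\cup\N\) and \(u_1(a_1,a_2)=r(a_1)-r(a_2)\) outside \(C\times C\). Thus,
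\[
u_1(n,\cdot)=u_2(\cdot,n)=r(n)-r\qquad\text{for every }n\in\N.\tag{L}\label{L}
\]
Whitmeyer's game \(\Gamma^*\) is the ladder game in which \(C=\{\mathrm H,\mathrm T\}\) and, on \(C\times C\), player \(1\) gets \(1\) for a match and \(-1\) otherwise. So the following contains his Theorem~3.3.

\begin{theorem}\label{thm:set}
If \(\mathcal G\subseteq\Gbd\) contains a ladder game, such as \(\Gamma^*\), then no universally nonempty solution correspondence on \(\mathcal G\) has both the equilibrium property and set-nullity.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Suppose one does, and let \((\Lambda_1,\Lambda_2)\) solve the ladder game. By \eqref{L}, \(n+1\) dominates \(n\) for both players, so \(r\) vanishes outside \(D_i\). Set-nullity and \eqref{P} give
\[
\Lambda_i\bigl(\tfrac14-r\bigr)=\Lambda_i\bigl(\tfrac14\bigr)>0\qquad\text{for }i=1,2.
\]
By \eqref{L}, these are the two terms of \eqref{Z} at \((1,1)\), a contradiction.\footnote{The proof also covers the variant in \citet[footnote~1]{W}, where \eqref{Z} is relaxed to say that its two terms are never both positive.}
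\end{proof}

For \(\mathcal G=\Gbd\), even the displayed calculation can be skipped by taking \(C=\emptyset\). Every action is then dominated, so set-nullity makes each \(\Lambda_i\) a constant map. By \eqref{P} the constants are positive, and \eqref{Z} fails.

The feature of the game that drives the proof is also necessary, although nothing below depends on this. In a two-player game, call an action a \textit{free lunch} if there is \(c>0\) such that it pays exactly \(c\) against every undominated action of the opponent.

\begin{proposition}\label{prop:lunch}
A class \(\mathcal G\subseteq\Gbd\) admits a universally nonempty solution correspondence with the equilibrium property and set-nullity if and only if it contains no two-player zero-sum game in which both players have a free lunch.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lunch}]
At a pair of free lunches, set-nullity and \eqref{P} make both terms of \eqref{Z} positive. Conversely, in each game let \(\Lambda_i(f)\) be \(1\) if \(f\) agrees with a positive constant outside \(D_i\), and \(-1\) otherwise. Set-nullity and \eqref{P} hold, and \eqref{Z} can fail only if both terms are \(1\), that is, only at a pair of free lunches.
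\end{proof}

\section{Point-Nullity on the Cheap}

For point-nullity, I write down a solution. Given \(\Gamma\in\Gbd\), set
\[
\underline\Lambda_i(f)\coloneqq\sup_{\substack{F\subseteq D_i\\F\text{ finite}}}\ \inf_{b_i\in A_i\setminus F}f(b_i)\qquad\text{for }f\in\ell^\infty(A_i).\tag{W}\label{W}
\]

\begin{theorem}\label{thm:point}
The rule \(\Gamma\mapsto\{(\underline\Lambda_i)_{i\in I}\}\) is a universally nonempty solution correspondence on \(\Gbd\) with the equilibrium property and point-nullity.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
For every \(a\in A\) and every finite \(F\subseteq D_i\),
\[
u_i(b_i,a_{-i})\geq u_i(a)\qquad\text{for some }b_i\in A_i\setminus F.\tag{E}\label{E}
\]
Indeed, start at \(a_i\) and, while the current action is in \(F\), move to one that does strictly better against \(a_{-i}\). The support of a dominating lottery contains such an action. No action repeats, so the process exits \(F\).

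In particular, \(A_i\setminus F\neq\emptyset\), so \(\inf f\leq\underline\Lambda_i(f)\leq\sup f\). Hence, \(\underline\Lambda_i\) is real-valued and satisfies \eqref{P}.

Fix \(d\in D_i\). Adding \(d\) to \(F\) cannot lower the infimum in \eqref{W}, so the supremum may be taken over sets containing \(d\). Then \(f(d)\) never appears, and \(\{d\}\) is null.

Finally, let there be two players, with \(u_2=-u_1\), and fix \(a\in A\). By \eqref{E}, outside each finite \(F\subseteq D_2\) lies a \(b_2\) with \(u_1(a_1,b_2)\leq u_1(a)\). Thus, \(\underline\Lambda_2(u_1(a_1,\cdot))\leq u_1(a)\). Symmetrically, \(\underline\Lambda_1(u_2(\cdot,a_2))\leq u_2(a)\). The sum of these inequalities is \eqref{Z}.
\end{proof}

This completes the separation of the two nullity requirements. The evaluations \eqref{W} are generally nonlinear, however, and Whitmeyer proves more: a specific rule built from \textit{finitely additive probabilities} (positive linear evaluations with \(\Lambda(1)=1\)) also works. I turn to that rule now.

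A \textit{finite restriction} of \(\Gamma\) confines each player to a finite nonempty set of actions. A net of finite restrictions is \textit{exhaustive} if each action of each player is available from some index onward.

\begin{definition}
A \textit{finitely approximable equilibrium} is a map \(\widehat\Lambda\) such that \(\widehat\Lambda(h)=\lim_\alpha\mathbb E_{\sigma^\alpha}[h]\) for all \(h\in\ell^\infty(A)\), where the \(\sigma^\alpha\) are mixed Nash equilibria along an exhaustive net of finite restrictions. The set \(\Spt(\Gamma)\) consists of the tuples of marginals of such maps, \(\Lambda_i(f)=\lim_\alpha\mathbb E_{\sigma_i^\alpha}[f]\).
\end{definition}

As limits of expectations, \(\widehat\Lambda\) and its marginals are finitely additive probabilities. I use two classical results: every finite game has a mixed equilibrium \citep{Nash}, and every net in a product of compact intervals has a convergent subnet (Tychonoff's theorem).

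\begin{theorem}\label{thm:fa}
The correspondence \(\Spt\) is also universally nonempty on \(\Gbd\), with the equilibrium property and point-nullity.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fa}]
Direct all finite restrictions by inclusion and pick an equilibrium of each. The associated expectations lie in \(\prod_{h\in\ell^\infty(A)}[\inf h,\sup h]\), so they converge along a subnet, which is still exhaustive. Hence, \(\Spt(\Gamma)\neq\emptyset\).

Now take any solution, with its net \((\sigma^\alpha)\). Since \(\Lambda_i(c)=c\), \eqref{P} holds. Once a lottery dominating \(d\in D_i\) is available, \(\sigma_i^\alpha\) does not play \(d\), so \(\mathbb E_{\sigma_i^\alpha}[f]=\mathbb E_{\sigma_i^\alpha}[g]\) whenever \(f\) and \(g\) agree outside \(\{d\}\). In a two-player zero-sum game, once \(a_1\) and \(a_2\) are available,
\[
\mathbb E_{\sigma_2^\alpha}[u_1(a_1,\cdot)]+\mathbb E_{\sigma_1^\alpha}[u_2(\cdot,a_2)]\leq\mathbb E_{\sigma^\alpha}[u_1]+\mathbb E_{\sigma^\alpha}[u_2]=0.
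\]
Taking limits gives point-nullity and \eqref{Z}.\footnote{In any game, each no-deviation inequality likewise holds from some index onward. So \(\widehat\Lambda(u_i)\geq\widehat\Lambda(a\mapsto u_i(b_i,a_{-i}))\) for all \(i\) and \(b_i\), which is the sense in which \(\widehat\Lambda\) is a Nash equilibrium.}
\end{proof}

It remains to see where these probabilities put their mass in \(\Gamma^*\). No equilibrium has to be computed, because \eqref{Z} already determines the answer.

\begin{corollary}\label{cor:mass}
In a ladder game, any finitely additive probabilities \(\Lambda_1,\Lambda_2\) satisfying \eqref{Z} have \(\Lambda_i(\mathbf 1_\N)=\Lambda_i(\mathbf 1_{D_i})=1\). In particular, every member of the nonempty set \(\Spt(\Gamma^*)\) gives mass zero to each dominated action and mass one to each player's set of dominated actions.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
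Apply \eqref{Z} at \((n,n)\). By \eqref{L}, linearity, and \(r\leq\frac12\mathbf 1_\N\),
\[
2r(n)\leq\Lambda_1(r)+\Lambda_2(r)\leq\tfrac12\Lambda_1(\mathbf 1_\N)+\tfrac12\Lambda_2(\mathbf 1_\N).
\]
The left side tends to \(1\) and each mass is at most \(1\), so both equal \(1\). As \(\N\subseteq D_i\), also \(\Lambda_i(\mathbf 1_{D_i})=1\). By Theorem~\ref{thm:fa}, this applies to \(\Spt(\Gamma^*)\), where point-nullity gives \(\Lambda_i(\mathbf 1_{\{d\}})=\Lambda_i(0)=0\) for \(d\in D_i\).
\end{proof}

Theorem~\ref{thm:fa} and Corollary~\ref{cor:mass} give Whitmeyer's Theorem~4.7 and Corollary~4.8. With Theorem~\ref{thm:set}, they give all three assertions of his summary result, Corollary~4.9.

\section{Discussion}

The question, the framework, and the dichotomy belong to \citet{W}, whose proof is the only earlier one I know. I keep two of his steps. The first is to test \eqref{Z} at \((1,1)\). My proof of Theorem~\ref{thm:set} is a reduction of his, with no analysis of matching pennies and no determination of the undominated actions. Proposition~\ref{prop:lunch} explains the overlap: a pair of free lunches is the only possible obstruction. The second is the passage to the limit in Theorem~\ref{thm:fa}, which follows his footnote~4 and Lemma~4.5.\footnote{Nonemptiness is also part of \citet[Theorem~C]{KPS}; see \citet{Stinchcombe} for earlier work on finite approximation.} I pass nullity itself to the limit, which removes the need for his lemma equating nullity with zero mass.

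The proofs of Theorem~\ref{thm:point} and Corollary~\ref{cor:mass} take different routes from his, and Proposition~\ref{prop:lunch} has no counterpart in his paper. Their ingredients are familiar. Games in which every action is dominated are a standard warning about infinite action sets.\footnote{The ladder with \(C=\emptyset\) is a variant of the larger-integer game of \citet{Wald}. See \citet{DS} and \citet{CLL} on dominance in infinite games. As Whitmeyer notes, \citet{FVZ} already exhibit, for their solution concept, an equilibrium with point-nullity but not set-nullity.} Step \eqref{E} is the usual observation that a chain of strict improvements cannot stay in a finite set. Worst-case evaluation also has a long history.\footnote{Formula \eqref{W} is a limit inferior along a filter, and so a lower prevision in the sense of \citet{Walley}. See \citet{GS} for maxmin preferences, and \citet{DW} and \citet{Lo} for equilibrium under uncertainty aversion.}

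Heavier tools survive only in the nonemptiness of \(\Spt\), where the statement demands them. For finite games, that statement is Nash's theorem. For \(\Gamma^*\), it yields, by Corollary~\ref{cor:mass}, a finitely additive probability on \(\N\) that vanishes on singletons. Zermelo--Fraenkel set theory without choice, if consistent, cannot prove that one exists \citep{PS,Lauwers}.

In sum, fixed points and choice are the price of that particular solution rule. The boundary between point-nullity and set-nullity can be drawn without them.

\end{document}
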